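\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\la{\langle}
\def\ra{\rangle}
\def\vs{\varsigma}
\def\h{\hfill$\Box$\medskip}
\begin{document}

\begin{center}
{\bf UNIFORM FINITENESS OF CONTACT SWITCHES FOR POLYHEDRAL SWEEPING PROCESSES WITH SUBANALYTIC CONTROLS AND ANALYTIC PERTURBATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We consider sweeping processes over polyhedra whose normals and offsets are controls, with a real analytic controlled perturbation. Let the controls range over a globally subanalytic family, such as the splines of given degree with a given number of free knots, and let the states and the perturbation controls be uniformly bounded. We prove that every trajectory consists of finitely many analytic arcs with constant active constraints, and that the number of arcs is bounded over the whole family. No constraint qualification is needed. When the perturbation is affine in the state, the control-to-state map is then definable in an o-minimal structure. For controls with $\ell$ bounded derivatives, under a uniform Slater condition and with a Lipschitz analytic perturbation, we approximate each trajectory within $O(k^{-\ell/2})$ by a sweeping trajectory made of $O(k)$ analytic arcs. No deterministic method based on $O(k)$ samples of the controls has a better worst-case order.\\[0.5ex]
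{\em Key words.} Sweeping process, Controlled polyhedra, Zeno behavior, Subanalytic functions, O-minimality, High-order approximation\\[0.5ex]
{\em AMS Subject Classifications}: 34A60; 49J53; 49M25; 32B20; 34C10

\section{Problem Formulation and Discussion of Results}\label{intro}

The subject of this paper is the {\em contact structure} of trajectories of the controlled sweeping process
\begin{equation}\label{SP}
\dot x(t)\in-N\big(x(t);C(t)\big)+g\big(x(t),u(t)\big)\quad\mbox{a.e.},
\end{equation}
\begin{equation}\label{C}
C(t):=\big\{x\in\R^n\;\big|\;\la a_i(t),x\ra\le b_i(t),\ i=1,\ldots,m\big\},
\end{equation}
where $N$ is the normal cone of convex analysis and the triple $(a,b,u)$ is the control. A {\em trajectory} is an absolutely continuous solution of \eqref{SP} on a compact subinterval of $[0,T]$. A {\em contact switch} is a change of its active set
$$
{\cal A}(t):=\big\{i\;\big|\;\la a_i(t),x(t)\ra=b_i(t)\big\}.
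$$

Sweeping processes are due to Moreau \cite{mor}. Controlled polyhedra were studied by Colombo, Henrion, Hoang and Mordukhovich \cite{chhm}. The model \eqref{SP}, \eqref{C} is the one of Cao, Colombo, Mordukhovich and Nguyen \cite{ccmn}, who replaced linear independence of the active normals by a Slater condition and developed discrete approximations for the associated Bolza problem. See \cite{ccmn2,cmnp,hjm,nour} for later work on optimality conditions and computation.

Two points in \cite{ccmn} lead to our question. The approximation results there (Theorems~4.1 and 5.2) assume that the velocity $\dot x$ has bounded variation, which is a hypothesis on the solution rather than on the data. The example there is solved by passing through finitely many contact phases. Methods that locate events in order to gain accuracy, such as \cite{acary,fesd}, also rely on finitely many phases, and within an optimization loop their number should stay bounded as the control varies. So we ask: {\em does a control of bounded complexity always generate a trajectory of bounded complexity?}

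Switching bounds for certain piecewise analytic vector fields go back to Sussmann \cite{suss}. Accumulation of switches, known as Zeno behavior, was excluded for complementarity systems with a Lipschitz right-hand side by Shen and Pang \cite{ps,sp}, and Shen \cite{shen} obtained bounds that are uniform in parameters for Lipschitz piecewise affine systems. These results do not cover \eqref{SP}, whose velocity is discontinuous. For passive networks \cite{hcs} and for analytic impact problems \cite{bal}, it is known that switches do not accumulate immediately {\em after} a given instant. Daniilidis and Drusvyatskiy \cite{dd} proved that bounded trajectories swept by a definable set have finite length. We know of no published result that bounds the number of switches in \eqref{SP} with moving normals, even for one trajectory. Regularity of the data alone cannot give such a bound: with oblique reflection in an octant, constant data can produce infinitely many switches in finite time \cite{bdh}.

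We answer the question affirmatively for real analytic $g$ and derive two consequences.

\smallskip\noindent
{\bf(A)} {\em Uniform finiteness} (Theorem~\ref{main}). For a globally subanalytic family of controls with $u$ bounded, all trajectories in a given ball consist of a bounded number of analytic arcs with constant active sets. The normals may become dependent, and the polyhedra may lose their interior. In particular, for $g(x,u)=u$ and polynomial controls, the number of switches is bounded in terms of $n$, $m$ and the degree only. For piecewise analytic controls, $\dot x$ automatically has bounded variation.

\smallskip\noindent
{\bf(B)} {\em Definability} (Theorem~\ref{def}). If moreover $g$ is affine in $x$, the control-to-state map is definable in the o-minimal structure $\R_{\rm an,exp}$. Minimizing a definable terminal cost over such a family is then a piecewise analytic problem with finitely many locally optimal values.

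\smallskip\noindent
{\bf(C)} {\em Approximation of optimal order} (Theorem~\ref{approx} and Proposition~\ref{sharp}). If $g$ is also Lipschitz and a uniform Slater condition holds, trajectories generated by $W^{\ell,\infty}$ controls are approximated within $O(k^{-\ell/2})$ by $O(k)$ analytic arcs, although they may themselves switch infinitely often. This order is optimal among deterministic sampling methods. For $\ell=1$ it is the classical order $1/2$ of Moreau's catching-up algorithm.

\smallskip
The bound in (A) is not explicit. We also make no claim about the regularity of controls that are optimal among all $W^{1,2}\times L^2$ controls.

The proof of (A) has {\em three main steps}.

\smallskip\noindent
{\bf(i)} We describe sliding along a face by the orthogonal projector onto its normal space. Projectors stay bounded when the normals degenerate, whereas multipliers do not.

\smallskip\noindent
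{\bf(ii)} We bound the number of zeros of analytic functions along sliding arcs, uniformly through such degenerations. The tools are subanalytic preparation and the Artin--Rees lemma.

\smallskip\noindent
{\bf(iii)} We show that a trajectory cannot cycle many times through a set of sliding modes. For this we rescale it by the accumulated disagreement between the modes and find an almost monotone energy. The energy is modeled on those used for self-similar blow-up by Giga and Kohn \cite{gk} and Weiss \cite{weiss}.

\smallskip
Sections~\ref{prel}, \ref{osc} and \ref{fin} carry out these steps. Section~\ref{tame} proves (B). Section~\ref{high} gives the approximation in (C), and Section~\ref{exam} shows by an example that its order cannot be improved.

\section{Standing Assumptions and Sliding Modes}\label{prel}

Throughout, {\em subanalytic} means globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$; see \cite{dm96}. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under composition and differentiation (a derivative is set to zero where it does not exist). We write $\B_r$ for the closed Euclidean ball of radius $r$ about the origin. The {\em standing assumptions} for Sections~\ref{prel}--\ref{tame} are the following.

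\smallskip\noindent
{\bf(H1)} The mapping $g\colon\R^n\times\R^d\to\R^n$ is real analytic.

\smallskip\noindent
{\bf(H2)} The controls $(a,b,u)$ are subanalytic functions of $(p,t)\in\Omega\times[0,T]$, where $\Omega$ is a subanalytic set of finite-dimensional parameters, and $u$ is bounded.

\smallskip
We do not require $\Omega$, $a$ or $b$ to be bounded, the controls to be continuous, or the $a_i$ to be unit vectors. Fix $r>0$ and consider only trajectories with values in $\B_r$. A bound is called {\em uniform} if it depends only on $g$, $r$ and the family in (H2). The parameter $p$ is usually suppressed.

We use two facts about a finite collection of subanalytic functions $f_j$ on $\Omega\times[0,T]$.

\smallskip\noindent
{\em Monotonicity} \cite{dm96}. For each $p$, a uniformly bounded number of points cuts $[0,T]$ into open intervals on which all $f_j(p,\cdot)$ are analytic and monotone.

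\smallskip\noindent
{\em Preparation} (Parusi\'nski \cite{par}, Lion and Rolin \cite{lr}; see also \cite{cm}). The set $\Omega\times[0,T]$ is a finite union of subanalytic cells of two kinds. In the first kind, the nonempty fibers over $\Omega$ are points. In the second, they are open intervals, and there is a subanalytic function $\theta(p)$, with values outside the fibers, such that
\begin{equation}\label{prep}
f_j=\mu_j\,U_j(\psi)\quad\mbox{on the cell}.
\end{equation}
Here $\mu_j$ is a {\em monomial}, that is, a function $A(p)|t-\theta(p)|^\lambda$ with $A$ subanalytic and $\lambda\in\mathbb Q$. Further, $\psi$ is a bounded vector of monomials, and $U_j$ is analytic and zero-free near the closure of the range of $\psi$.

\smallskip
A {\em mode} is a subset $I\subset\{1,\ldots,m\}$, possibly empty. It is {\em available} at $(p,t)$ if the vectors $a_i$, $i\in I$, are linearly independent and the affine space
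$$
M_I(t):=\{x\mid\la a_i(t),x\ra=b_i(t),\ i\in I\}
$$
meets $\B_r$. In that case let $Q_I$ be the orthogonal projector onto ${\rm span}\{a_i\mid i\in I\}$ and let $q_I$ be the point of least norm in $M_I$, so that $M_I=\{x\mid Q_Ix=q_I\}$. Otherwise put $(Q_I,q_I):=0$. The mapping
$$
z(p,t):=\big(t,u,(Q_I,q_I)_I\big)
$$
is subanalytic and {\em bounded}. The {\em sliding field} of the mode $I$ is
\begin{equation}\label{F}
F_I(t,x):=({\rm Id}-Q_I)g(x,u)+Q_I(\dot q_I-\dot Q_Ix)=:G_I(x,z)\dot z,
\end{equation}
where the matrix function $G_I$ is analytic and independent of $p$.

Since $\|\dot z\|\ge1$, there is a uniform constant $K_0$ such that $\omega(t):=K_0\|\dot z(t)\|$ bounds, on $\B_{r+1}$, the norms of all $F_I(t,\cdot)$ and the Lipschitz constants of $F_I(t,\cdot)$ and $g(\cdot,u(t))$. An open interval $J$ is {\em regular} if $a,b,z$ are analytic on it, the set of available modes is constant on it, and
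\begin{equation}\label{small}
\int_J\omega(t)\,dt\le\frac1{8\sqrt n}.
\end{equation}
The components of $z$ are bounded and piecewise monotone. Hence a uniformly bounded number of points cuts $[0,T]$ into regular intervals. By \eqref{small}, a solution of $\dot y=F_I(t,y)$ passing through $\B_r$ exists on all of $J$ and stays in $\B_{r+1}$.

Let $I$ be available on a regular interval. Differentiating $Q_I^2=Q_I$ and $Q_Iq_I=q_I$ gives $({\rm Id}-Q_I)\dot Q_I=\dot Q_IQ_I$ and $({\rm Id}-Q_I)\dot q_I=\dot Q_Iq_I$. Consequently,
\begin{equation}\label{inv}
\frac d{dt}(Q_Ix-q_I)=\dot Q_I(Q_Ix-q_I)\quad\mbox{whenever }\dot x=F_I(t,x),
\end{equation}
and the same holds for right derivatives. Next, differentiate the identities $\la a_i,x\ra-b_i=\la a_i,Q_Ix-q_I\ra$, $i\in I$. For $x\in M_I(t)$ this shows that
\begin{equation}\label{char}
v=F_I(t,x)\iff g(x,u)-v\in{\rm span}\{a_i\mid i\in I\}\ \mbox{ and }\ \la a_i,v\ra=\dot b_i-\la\dot a_i,x\ra,\ i\in I.
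\end{equation}

Given a trajectory, we call an available mode $I$ {\em valid} at $t$ if $x(t)\in M_I(t)$ and the right derivative of $x$ at $t$ equals $F_I(t,x(t))$. The next lemma adapts the familiar right differentiability of monotone evolutions \cite{br}.

\begin{lemma}[\bf right velocities]\label{vel}
Let $J$ be a regular interval in the domain of a trajectory $x$, and write $g(t):=g(x(t),u(t))$. Then $x$ is locally Lipschitz on $J$ and has a right derivative $v(t)$ at every $t\in J$. The function $v$ is right-continuous, and some mode is valid at every $t\in J$. Moreover,
\begin{equation}\label{jump}
\la g(t)-v^*,v(t)-v^*\ra\le0\quad\mbox{whenever }s_k\to t\mbox{ and }v(s_k)\to v^*.
\end{equation}
\end{lemma}
{\bf Proof.} By continuity, $x(t)\in C(t)$ on all of $J$. Put
$$
{\cal T}_I(t):=\{v\mid\la a_i,v\ra\le\dot b_i-\la\dot a_i,x(t)\ra,\ i\in I\},\qquad{\cal T}(t):={\cal T}_{{\cal A}(t)}(t).
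$$
Let ${\cal E}(t)$ be the set of available $I\subset{\cal A}(t)$ for which $g(t)-F_I(t,x(t))$ is a nonnegative combination of the $a_i$, $i\in I$. For such $I$, by \eqref{char}, $F_I(t,x(t))$ is the projection of $g(t)$ onto ${\cal T}_I(t)$. The coefficients of this combination are continuous in $t$, so $\{t\mid I\in{\cal E}(t)\}$ is closed in $J$.

At a differentiability point of $x$, the derivative of each active constraint vanishes. By Carath\'eodory's theorem, for a.e.\ $t$ we therefore have $\dot x(t)=F_I(t,x(t))$ with some $I\in{\cal E}(t)$, and $\dot x(t)$ is the projection of $g(t)$ onto ${\cal T}(t)$. In particular $x$ is locally Lipschitz. Cluster points of its right difference quotients belong to ${\cal T}(t)$, so this set is never empty.

For every $t\in J$, define $v(t)$ as the projection of $g(t)$ onto ${\cal T}(t)$, and let $V(t):=\frac12\|v(t)-g(t)\|^2$. The optimality conditions for the projection and Carath\'eodory's theorem give $v(t)=F_I(t,x(t))$ for some $I\in{\cal E}(t)$.

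In \eqref{jump} we may assume that one mode $I$ serves for all $s_k$. Then $I\in{\cal E}(t)$, and $v^*$ is the projection of $g(t)$ onto ${\cal T}_I(t)\supset{\cal T}(t)$. This proves \eqref{jump}, and hence
\begin{equation}\label{usc}
V(t)\ge\lim_kV(s_k)+\tfrac12\|v(t)-v^*\|^2.
\end{equation}
In particular $V$ is upper semicontinuous.

Now work on a compact subinterval of $J$. Write $g(t)-v(t)=\sum_{i\in I}\eta_ia_i(t)$ as above; the $\eta_i\ge0$ are bounded. Feasibility at $t+h$ and \eqref{char} give
$$
0\ge\sum_{i\in I}\eta_i\big(\la a_i(t+h),x(t+h)\ra-b_i(t+h)\big)=\int_t^{t+h}\la g(t)-v(t),v(s)-v(t)\ra\,ds+O(h^2).
$$
By convexity, $V(s)\ge V(t)-\la g(t)-v(t),v(s)-v(t)\ra-O(s-t)$. Thus $h^{-1}\int_t^{t+h}V\ge V(t)-Kh$ with $K>0$ independent of $t$ and $h$. It follows that the upper semicontinuous function $V(t)+3Kt$ attains its maximum on any compact interval only at the right endpoint. So it is nondecreasing, and $\liminf_{s\downarrow t}V(s)\ge V(t)$. By \eqref{usc}, $v$ is right-continuous. Since $\dot x=v$ a.e., $v$ is the right derivative of $x$ everywhere. \h

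\section{Uniform Nonoscillation along Sliding Modes}\label{osc}

The coefficient $\dot z$ in \eqref{F} is not uniformly bounded, because a face can turn arbitrarily fast when its normals are almost dependent. After preparation, this leads to linear equations on arbitrarily long intervals. We first treat these by the classical method of asymptotic integration and reduction of order.

\begin{lemma}[\bf zeros of asymptotically autonomous equations]\label{ode}
Let $\chi$ be a monic polynomial of degree $k\ge1$ with real roots, and let $K,c>0$. Consider on an interval $[0,\tau_1]$ the equation
$$
\chi\Big(\frac d{d\tau}\Big)f=\sum_{j<k}h_j(\tau)f^{(j)},\qquad h_j\mbox{ continuous},\quad|h_j(\tau)|\le Ke^{-c\tau}.
$$
The number of zeros of a nontrivial solution is bounded in terms of $\chi$, $K$ and $c$ only.
\end{lemma}
{\bf Proof.} Suppose that $f$ has $k$ zeros in an interval of length $\delta\le1$. By Rolle's theorem, $\max|f^{(j)}|\le\delta\max|f^{(k)}|$ on that interval for all $j<k$. For small $\delta$ the equation then forces $f\equiv0$. This bounds the number of zeros on intervals of bounded length.

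We argue by induction on $k$. For $k=1$ there are no zeros. For $k>1$, multiply $f$ by an exponential so that the smallest root of $\chi$ becomes $0$; this preserves the form of the equation. Extend the $h_j$ to $[0,\infty)$ with the same bound, and write the equation in companion form $Y'=(B+\Gamma(\tau))Y$. Here $Be_1=0$, $\|\Gamma(\tau)\|=O(e^{-c\tau})$, and $\|e^{-sB}\|=O((1+s)^k)$ for $s\ge0$. The right-hand side of
$$
Y(\tau)=e_1-\int_\tau^\infty e^{(\tau-s)B}\Gamma(s)Y(s)\,ds
$$
is therefore a contraction on the bounded continuous functions on $[\tau_*,\infty)$, for some $\tau_*$ depending only on $\chi,K,c$. Enlarging $\tau_*$, we obtain a solution $f_0\ge\frac12$ for which $f_0-1,f_0',\ldots,f_0^{(k-1)}$ are $O(e^{-c\tau})$, with constants depending only on $\chi,K,c$.

By the Leibniz rule, $(f/f_0)'$ solves an equation of the same type with the polynomial $\chi(\lambda)/\lambda$. Either this derivative vanishes identically, or the induction hypothesis applies to it. Rolle's theorem then bounds the zeros of $f$ beyond $\tau_*$, and the first paragraph bounds those in $[0,\tau_*]$. \h

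An {\em expression} is a finite sum
\begin{equation}\label{expr}
f(p,t,y)=\sum_j\gamma_j(p,t)\,\phi_j\big(y,z(p,t)\big)
\end{equation}
with $\gamma_j$ subanalytic and $\phi_j$ analytic on the whole space. Expressions form a ring. By \eqref{F}, this ring contains the components of all $F_I$ and is closed under differentiation along a sliding field.

Counting zeros through the ascending chain of ideals generated by Lie derivatives is a known technique; see Novikov and Yakovenko \cite{ny}. In the next proof, the Artin--Rees lemma makes it work on long intervals.

\begin{theorem}[\bf uniform nonoscillation]\label{nonosc}
Fix an expression $f$ and a mode $I$. Let $p\in\Omega$, let $J$ be a regular interval, and let $y\colon J\to\B_{r+1}$ solve $\dot y=F_I(t,y)$. Then $J$ can be cut into open intervals on each of which $f(p,t,y(t))$ has constant sign $+$, $-$ or $0$. The number of cuts is bounded independently of $p$, $J$ and $y$.
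\end{theorem}
{\bf Proof.} We proceed in two steps.\\[1ex]
{\bf Step 1:} {\em Reduction to finitely many analytic vector fields.} Apply \eqref{prep} to the components of $z$ and to the $\gamma_j$. It suffices to work in the fiber of one cell of the second kind. After boundedly many cuts, one of the leading monomials of the $\gamma_j$, say $\mu$, has the largest modulus throughout. If $\mu=0$, then $f=0$.

Otherwise, let $w=(w_i)$ list the components of $\psi$, the leading monomials of the components of $z$, and the quotients by $\mu$ of the leading monomials of the $\gamma_j$. All these monomials are bounded, so $w$ takes values in a fixed compact set ${\cal W}$. We have
$$
z=Z(w),\qquad f=\mu\,\Phi(y,w),
$$
where $Z$ is analytic near ${\cal W}$ and $\Phi$ is analytic near $\B_{r+1}\times{\cal W}$. In the time $\tau:=\log|t-\theta(p)|$ we have $dw_i/d\tau=\lambda_iw_i$ with $\lambda_i\in\mathbb Q$. Thus $(y,w)$ is an integral curve of the analytic vector field
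$$
X:=\sum_i\lambda_iw_i\Big(\frac\partial{\partial w_i}+\Big\la G_I(y,Z(w))\frac{\partial Z}{\partial w_i}(w),\nabla_y\Big\ra\Big).
$$
Only finitely many triples $(X,\Phi,{\cal W})$ occur, and they do not depend on $p$.

Each $w_i$ is monotone and bounded, and $\|dy/d\tau\|=O(\|dw/d\tau\|)$. Hence the curve $(y,w)$ has uniformly bounded length. By compactness and the Lebesgue covering lemma, it remains to prove a local statement: every point of $\B_{r+1}\times{\cal W}$ has a neighborhood such that, on each integral arc in it, $\Phi$ either vanishes identically or has a bounded number of zeros.\\[1ex]
{\bf Step 2:} {\em The local bound.} Let ${\cal O}$ be the Noetherian ring of analytic germs at the point. The ideal ${\cal J}$ generated by all $X^j\Phi$, $j\ge0$, is generated by those with $j<k$ for some $k\ge1$. Let $\mathfrak a$ be the ideal generated by the $w_i$ with $\lambda_i\ne0$. It may be the whole ring.

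We have $X{\cal O}\subset\mathfrak a$. For a product $w^\alpha$ of $j$ generators of $\mathfrak a$ and $h\in{\cal O}$,
$$
(X-\la\lambda,\alpha\ra)(hw^\alpha)=(Xh)w^\alpha\in\mathfrak a^{j+1}.
$$
So $X$ preserves each power of $\mathfrak a$, and $\chi_j(X):=\prod_{|\alpha|=j}(X-\la\lambda,\alpha\ra)$ maps $\mathfrak a^j$ into $\mathfrak a^{j+1}$. By the Artin--Rees lemma \cite[Chapter~10]{am}, ${\cal J}\cap\mathfrak a^l\subset\mathfrak a{\cal J}$ for all large $l$. Fix such an $l\ge k$ and put $\chi:=\chi_0\cdots\chi_{l-1}$. This polynomial is monic, has real roots, and has degree at least $k$. Since $\chi(X)\Phi\in{\cal J}\cap\mathfrak a^l$, on a neighborhood of the point we have
$$
\chi(X)\Phi=\sum_{j<k}h_jX^j\Phi,\qquad|h_j|\le K\sum_{\lambda_i\ne0}|w_i|.
$$
Take an integral arc in this neighborhood, defined on $[\tau_0,\tau_1]$. The $w_i$ are bounded exponentials on it, and so
$$
|h_j|\le K'\big(e^{-c(\tau-\tau_0)}+e^{-c(\tau_1-\tau)}\big)
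$$
with $K',c>0$ independent of the arc. Apply Lemma~\ref{ode} on the first half of $[\tau_0,\tau_1]$, and with time reversed on the second half. \h

\section{Uniform Finiteness of Contact Switches}\label{fin}

We now bound the number of passages between modes. Let $J$ be a regular interval in the domain of a trajectory $x$. A set $S$ of available modes {\em covers} $J$ if at every $t\in J$ some mode of $S$ is valid. An open subinterval of $J$ is {\em essential} for $S$ if no proper subset of $S$ covers it. Equivalently, for each $I\in S$ it contains a time at which $I$ is the only valid mode of $S$.

\begin{proposition}[\bf bound on cycling]\label{cycle}
There is a uniform integer $R$ with the following property. If $S$ covers a regular interval $J$ and $|S|\ge2$, then $J$ does not contain $R$ disjoint subintervals that are essential for $S$.
\end{proposition}
{\bf Proof.} In this proof $K$ denotes constants depending only on $n$ and $m$; note that $|S|\le2^m$. We shall choose, in this order, a small $\delta>0$ with $1/\delta$ an integer, and large integers $L_1$, $L$, $R$. Suppose that $R$ disjoint essential subintervals exist. We reach a contradiction in five steps.\\[1ex]
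{\bf Step 1:} {\em Choosing a reference arc and a scale.} Fix $I_0\in S$ and measure the disagreement between the modes by
$$
{\cal D}(t,y):=\max_{I\in S}\|F_I(t,y)-F_{I_0}(t,y)\|_\infty.
$$
Let $\sigma$ be a primitive of ${\cal D}(t,x(t))$. It is nonconstant on each essential interval. Indeed, otherwise $x$ solves the sliding equations of all modes of $S$ there. By \eqref{inv}, a mode that is valid at one time is then valid on the whole interval, contrary to $|S|\ge2$.

The right endpoints of the first $R-1$ essential intervals thus have distinct values of $\sigma$, which form a set $\Sigma_0$. Obtain $\Sigma_{j+1}$ by bisecting the convex hull of $\Sigma_j$ and keeping a half with the larger number of points. For $R>2^{10L+11}$, the set $\Sigma_{10L+10}$ still has two points. Let $\sigma(t_*)$ be one of them, with $t_*$ the corresponding endpoint.

The farthest point of $\Sigma_j$ from $\sigma(t_*)$ lies at a distance $d_j>0$ between $\frac12{\rm diam}\,\Sigma_j$ and ${\rm diam}\,\Sigma_j$. Hence $d_{j+5}\le d_j/16$. Keep every fifth of these farthest points, and then those on the more populated side of $\sigma(t_*)$. We get $L+1$ endpoints on one side of $t_*$ such that $|\sigma-\sigma(t_*)|$ changes by a factor of at least $16$ between consecutive ones. Call the $L$ open intervals between them {\em blocks}. Each block is essential. Put $\vs:=1$ if the blocks precede $t_*$ and $\vs:=-1$ otherwise.

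Let $y$ solve $\dot y=F_{I_0}(t,y)$ with $y(t_*)=x(t_*)$, and set
$$
D(t):={\cal D}(t,y(t)),\qquad\rho(t):=\Big|\int_{t_*}^tD(s)\,ds\Big|.
$$
Since $\|\dot x-\dot y\|\le\sqrt nD+\omega\|x-y\|$, Gronwall's inequality and \eqref{small} give
\begin{equation}\label{gron}
\|x(t)-y(t)\|\le2\sqrt n\,\rho(t).
\end{equation}
Therefore $|\dot\sigma-D|\le2\omega\|x-y\|\le4\sqrt n\,\omega\rho$. Integrating and using \eqref{small} again, we obtain $\frac12\rho\le|\sigma-\sigma(t_*)|\le\frac32\rho$. So $\log\rho$ changes by at least $\log(16/3)>1$ across each block.\\[1ex]
{\bf Step 2:} {\em Rescaling and selecting a run of blocks.} On the side of $t_*$ containing the blocks we have $\dot\rho=-\vs D$. Where $D,\rho>0$, use the increasing time $\tau:=-\vs\log\rho$. A prime denotes the right derivative in $\tau$, so that $f'=(\rho/D)\dot f$. For $I\in S$ define
$$
E:=\frac{x-y}\rho,\qquad\xi_I:=\frac{F_I(t,y)-\dot y}D,\qquad\zeta_I:=g(y,u)-F_I(t,y),\qquad c_I:=\frac{\la\zeta_I,q_I-y\ra-\la\zeta_{I_0},q_{I_0}-y\ra}{D\rho}.
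$$
By construction and \eqref{gron},
\begin{equation}\label{norm}
\|E\|\le2\sqrt n,\qquad\xi_{I_0}=0,\qquad\max_{I\in S}\|\xi_I\|_\infty=1,\qquad c_{I_0}=0.
\end{equation}

By Theorem~\ref{nonosc}, after a uniformly bounded number of cuts, $D$ is on each piece either zero, or positive and equal to a fixed expression evaluated along $y$. On the pieces of the latter kind, consider the functions
\begin{equation}\label{list}
\omega\rho/D,\qquad c_I-c_{I'},\qquad c_I',\qquad\mbox{the components of }\xi_I\mbox{ and }\xi_I'\qquad(I,I'\in S).
\end{equation}
Each has the form $\phi+\psi\rho$ or $\phi+\psi/\rho$, where $\phi,\psi$ are quotients of expressions evaluated along $y$.

Such a function has constant sign between boundedly many cuts. To see this, it suffices to treat $\phi+\psi\rho$, since $\rho>0$. By Theorem~\ref{nonosc} we may assume that $\psi$ is identically zero or nowhere zero. In the first case that theorem applies to $\phi$. In the second case the derivative of $\phi/\psi+\rho$ is a quotient of expressions, so this function is monotone between boundedly many cuts.

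Thus there is a uniform number $N_\delta$ of cuts between which each function in \eqref{list} keeps its position ($<$, $=$ or $>$) relative to each of the levels $\pm4n$ and $j\delta$, $|j|\le1/\delta$. Take $L:=(N_\delta+1)L_1$. Then some $L_1$ consecutive blocks span an open interval $H$ that contains no cut. On $H$ we have $D>0$, because $\rho$ is nonconstant. The $\tau$-length of $H$ is at least $L_1$. If $\bar\xi_I$ denotes the value of $\xi_I$ at a fixed time in $H$, then
\begin{equation}\label{frozen}
\|\xi_I-\bar\xi_I\|\le K\delta\quad\mbox{on }H.
\end{equation}
{\bf Step 3:} {\em Bounding the coefficients.} By \eqref{F}, $\zeta_I$ lies in the range of $Q_I$. This is where normality of the reaction is used. It gives
$$
h_I:=\la\zeta_I,x-q_I\ra=\la\zeta_I,Q_Ix-q_I\ra.
$$
So $h_I(t)=0$ when $x(t)\in M_I(t)$. By \eqref{inv}, its right derivative also vanishes when $I$ is valid at $t$. Since $\zeta_{I_0}-\zeta_I=D\xi_I$, we have the identity
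\begin{equation}\label{ident}
\frac{h_{I_0}-h_I}{D\rho}=\la\xi_I,E\ra+c_I.
\end{equation}
If $x(t)\in M_I(t)\cap M_{I'}(t)$ for some $t\in H$, then \eqref{norm} and \eqref{ident} give $|c_I-c_{I'}|\le4n$ at that time. By the choice of the levels, this bound then holds on all of $H$. The sets $\{t\in H\mid x(t)\in M_I(t)\}$, $I\in S$, are nonempty, are closed in $H$, and cover $H$. Their intersection graph is therefore connected, and $|c_I|\le4n|S|$ on $H$.

The functions $c_I$ and the components of $\xi_I$ are thus bounded, and they are monotone on $H$. Also $\int_H(\omega\rho/D)\,d\tau=\int_H\omega\,dt\le1$. Hence each of the functions $\omega\rho/D$, $c_I'$ and the components of $\xi_I'$ has $L^1(d\tau)$-norm at most $K$. Its modulus is either at most $\delta$ on all of $H$ or greater than $\delta$ on all of $H$. The second alternative is impossible when $L_1>K/\delta$. We conclude that
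\begin{equation}\label{err}
\varepsilon:=\frac{\omega\rho}D+\sum_{I\in S}\big(\|\xi_I'\|+|c_I'|\big)\quad\mbox{satisfies}\quad\varepsilon\le K\delta\ \mbox{ on }H,\qquad\int_H\varepsilon\,d\tau\le K.
\end{equation}
{\bf Step 4:} {\em An almost monotone energy.} Define the rescaled velocity and the energy by
$$
W:=E'=\vs E+\frac{v-\dot y}D,\qquad\Lambda:=\frac\vs2\|E\|^2+\frac{h_{I_0}}{D\rho}.
$$
Let $I\in S$ be valid at $t\in H$. Then
\begin{equation}\label{W}
\|W-\vs E-\xi_I\|=\frac{\|F_I(t,x)-F_I(t,y)\|}D\le K\varepsilon,
\end{equation}
and in particular $\|W\|\le K$. Since $h_I$ and its right derivative vanish at $t$, identity \eqref{ident} yields, at that time,
$$
\Lambda=\frac\vs2\|E\|^2+\la\xi_I,E\ra+c_I,\qquad\Lambda'=\la\vs E+\xi_I,W\ra+\la\xi_I',E\ra+c_I'.
$$
Some mode of $S$ is valid at every time. Hence, everywhere on $H$,
\begin{equation}\label{energy}
|\Lambda|\le K,\qquad\big|\Lambda'-\|W\|^2\big|\le K\varepsilon.
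\end{equation}
As $\Lambda$ is locally Lipschitz, \eqref{err} gives $\int_H\|W\|^2d\tau\le K$. If $L_1$ is large enough in terms of $\delta$, there are consecutive blocks $H_1<H_2$ in $H$ with
\begin{equation}\label{slow}
\int_{H_1\cup H_2}\|W\|^2\,d\tau<\delta^3.
\end{equation}
{\bf Step 5:} {\em From the integral bound to a contradiction.} We first show that $\|W\|$ has only small upward jumps. Let $t\in H$ and $s_k\uparrow t$ with $v(s_k)\to v^*$, and put $W^*:=\lim W(s_k)$. The energy is a smooth function of $(t,x)$, with $x$-gradient $(\vs E+\zeta_{I_0}/D)/\rho$. The chain rule gives
$$
\Lambda'(t)-\lim_k\Lambda'(s_k)=\Big\la\vs E+\frac{\zeta_{I_0}}D,W-W^*\Big\ra=\Big\la W^*+\frac{g(y,u)-v^*}D,W-W^*\Big\ra,
$$
where the right-hand sides are evaluated at $t$. Replacing $g(y,u)$ by $g(x,u)$ changes the last term by at most $K\delta$. Moreover, $\la g(x,u)-v^*,W-W^*\ra\le0$ by \eqref{jump}, since $W-W^*=(v-v^*)/D$. With \eqref{energy} we obtain
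$$
\|W\|^2-\|W^*\|^2\le\la W^*,W-W^*\ra+K\delta.
$$
Thus $\|W\|^2\le\|W^*\|\,\|W\|+K\delta$, and so
\begin{equation}\label{up}
\|W(t)\|\le\|W^*\|+K\sqrt\delta.
\end{equation}

Let $t_2\in H_2$. By \eqref{slow}, there is $t_1\le t_2$ within $\tau$-distance $\delta$ of $t_2$ with $\|W(t_1)\|\le\delta$. On $[t_1,t_2]$ the function $E$ varies by at most $K\delta$. By \eqref{frozen} and \eqref{W}, the values of $\|W\|$ there lie in $|S|$ intervals of length $K\delta$. The right-continuous function $\|W\|$ cannot cross upward a gap in its range longer than $K\sqrt\delta$, since \eqref{up} would fail at the first crossing time. Adding the lengths of the intervals and gaps gives $\|W(t_2)\|\le K\sqrt\delta$.

By \eqref{frozen} and \eqref{W} again, $\|\vs E(t)+\bar\xi_I\|\le K\sqrt\delta$ whenever $I\in S$ is valid at $t\in H_2$. So the continuous curve $-\vs E$ on $H_2$ stays in the union of the balls of radius $K\sqrt\delta$ about the points $\bar\xi_I$. It meets each of these balls, because $H_2$ is essential. Their union is therefore connected, and the set $\{\bar\xi_I\mid I\in S\}$ has diameter at most $2|S|K\sqrt\delta$. For small $\delta$ this contradicts \eqref{norm}. \h

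We can now prove the main result.

\begin{theorem}[\bf uniform finiteness of contact switches]\label{main}
Assume {\rm(H1)} and {\rm(H2)}, and let $r>0$. There is an integer $\bar\nu$ with the following property. For every $p\in\Omega$ and every trajectory $x\colon[t',t'']\to\B_r$ of \eqref{SP}, \eqref{C}, there is a partition
$$
t'=t_0<t_1<\ldots<t_\nu=t'',\qquad\nu\le\bar\nu,
$$
such that on each $(t_j,t_{j+1})$ the active set is constant, $x$ is analytic, and $\dot x=F_I(t,x)$ for one available mode $I\subset{\cal A}(t)$.
\end{theorem}
{\bf Proof.} By Lemma~\ref{vel}, a uniformly bounded number of cuts reduces the matter to a regular interval $J=(\alpha,\beta)$ covered by a set $S$ of modes. Suppose that $|S|\ge2$. Put $s_0:=\alpha$ and, as long as $s_j<\beta$,
$$
s_{j+1}:=\sup\{s\in(s_j,\beta]\mid(s_j,s)\mbox{ is not essential for }S\}.
$$
An essential interval is witnessed by finitely many of its points. So if all the intervals $(s_j,s)$ were essential, there would be infinitely many disjoint essential intervals, contrary to Proposition~\ref{cycle}. Thus $s_{j+1}$ is well defined and exceeds $s_j$. For the same reason of finitely many witnesses, $(s_j,s_{j+1})$ is not essential. On the other hand, $(s_j,s_{j+2})$ is essential whenever $s_{j+1}<\beta$. By Proposition~\ref{cycle}, the construction reaches $\beta$ in at most $2R$ steps.

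We have cut $J$ into at most $2R$ intervals, each covered by fewer modes. Iterating, we get at most $(2R)^{2^m}$ intervals, each covered by a single mode $I$. On such an interval $x$ solves the analytic equation $\dot x=F_I(t,x)$. Finally, apply Theorem~\ref{nonosc} to the expressions $\la a_i,y\ra-b_i$ with $y=x$. \h

A function on $[0,T]$ is {\em piecewise analytic} if, on each open interval of a finite partition, it agrees with a function analytic near the closure of that interval.

\begin{corollary}[\bf polynomial and piecewise analytic controls]\label{cor}
\mbox{}\\
{\bf(i)} Let $g(x,u)=u$, and let $a,b,u$ be polynomials in $t$ of degree at most $\ell$. Then the number $\nu$ in Theorem~{\rm\ref{main}} is bounded in terms of $n,m,\ell$ only, for all coefficients, horizons and trajectories.\\
{\bf(ii)} Assume {\rm(H1)}, and let $a,b,u$ be piecewise analytic. Then every trajectory on $[0,T]$ is piecewise analytic. In particular, $\dot x$ has bounded variation.
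\end{corollary}
{\bf Proof.} For (i), replace $(x,a,b,u)(t)$ by $(x/\lambda,a,b/\lambda,Tu/\lambda)(Tt)$. For large $\lambda$ we get $T=1$, $\|x\|\le1$ and $\|u\|\le1$. The polynomial controls of degree at most $\ell$ with $\|u\|\le1$ on $[0,1]$ form one semialgebraic family.

For (ii), apply Theorem~\ref{main} with $\Omega$ a point, and add the break points of the controls to the partition. On an arc of the mode $I$, the entries of $Q_I$ and $q_I$ are bounded quotients of functions analytic near the closed interval. They therefore extend analytically across its endpoints. So does $F_I$, and hence so does $x$. \h

In particular, the bounded variation hypothesis of \cite[Theorem~4.1]{ccmn} holds for every feasible process with piecewise analytic controls when $g$ is analytic. Analyticity cannot be replaced by $C^\infty$ smoothness in (ii). For $C(t)=(-\infty,0]$ and $g(x,u)=u$, the trajectory $x(t)=-e^{-1/t}\sin^2(1/t)$ with $u=\dot x$ switches infinitely often.

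\section{Definability of the Control-to-State Map}\label{tame}

In this section {\em definable} means definable in $\R_{\rm an,exp}$, the expansion of $\R_{\rm an}$ by the exponential function. This structure is o-minimal and has analytic cell decomposition \cite{dm94}. By monotonicity of the normal cone and Gronwall's inequality, $p$ and $x_0=x(0)$ determine at most one trajectory $x(\cdot\,;p,x_0)$ on $[0,T]$.

\begin{theorem}[\bf definability of trajectories]\label{def}
Assume {\rm(H1)} and {\rm(H2)}, let $g$ be affine in $x$, and let $r>0$. The set of pairs $(p,x_0)$ that generate a trajectory $[0,T]\to\B_r$ is definable, and so is the map $(p,x_0,t)\mapsto x(t;p,x_0)$ over this set.
\end{theorem}
{\bf Proof.} We treat single arcs first and then concatenate them.\\[1ex]
{\bf Step 1:} {\em Definability of sliding flows.} Prepare $z$ as in Step~1 of Theorem~\ref{nonosc}, and rescale $\tau$ so that the $\lambda_i$ are integers. For $Y=(y,1)$, a sliding equation takes the form
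$$
dY/d\tau=B(w)Y,\qquad dw_i/d\tau=\lambda_iw_i.
$$
Here $B$ is analytic near ${\cal W}$, and its entries belong to the ideal $\mathfrak a$ generated by the $w_i$ with $\lambda_i\ne0$. We claim that the transition matrix between two times of a fiber is a definable function of these times and $p$.

The curves $w(\cdot)$ have uniformly bounded length. Given a finite cover of ${\cal W}$ by open boxes, each transition matrix is thus a product of boundedly many transitions along arcs contained in one box. The condition that an arc lies in a box is definable. So it suffices to prove the claim near each point $o\in{\cal W}$.

If $\lambda_io_i\ne0$ for some $i$, then arcs near $o$ have small $\tau$-length. The transition from $\tau_0$ to $\tau_1$ is then a restricted analytic function of $(w(\tau_0),\tau_1-\tau_0)$.

Otherwise $B(o)=0$, and we use a normal form of Poincar\'e--Dulac type. Consider the Banach algebra of matrix series $\sum P_\alpha(w-o)^\alpha$ with norm $\sum\|P_\alpha\|\epsilon^{|\alpha|}$. Let $\pi$ keep the terms with $\la\lambda,\alpha\ra=0$. Since the $\lambda_i$ are integers, $X_0:=\sum\lambda_iw_i\,\partial/\partial w_i$ has an inverse of norm at most one on $\ker\pi$. For small $\epsilon$ the norm of $B$ is small, and the map
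$$
P\mapsto X_0^{-1}\big[B({\rm Id}+P)-({\rm Id}+P)\Theta\big],\qquad\Theta:=\pi\big(B({\rm Id}+P)\big),
$$
is a contraction of the ball $\|P\|\le\frac12$ in $\ker\pi$. (The bracket lies in $\ker\pi$ because $\pi(P\Theta)=\pi(P)\Theta=0$.) Its fixed point gives an invertible analytic matrix $\Psi:={\rm Id}+P$ with $X_0\Psi=B\Psi-\Psi\Theta$ and $X_0\Theta=0$. So $\Theta$ is constant along each arc, and the transition matrix is
$$
\Psi(w(\tau_1))\,\exp\big((\tau_1-\tau_0)\Theta\big)\,\Psi(w(\tau_0))^{-1}.
$$
The entries of $\Theta$ lie in $\mathfrak a$. For arcs in the box of radius $\epsilon/2$ about $o$, it follows that
$$
|\tau_1-\tau_0|\,\|\Theta\|\le K\Big|\int_{\tau_0}^{\tau_1}\sum_{\lambda_i\ne0}|w_i|\,d\tau\Big|\le K'.
$$
The matrix exponential is thus evaluated on a bounded set. The formula involves only subanalytic functions and the logarithm that defines $\tau$, which proves the claim.\\[1ex]
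{\bf Step 2:} {\em Concatenation.} By Theorem~\ref{main}, each trajectory in $\B_r$ consists of a bounded number of sliding arcs, and we may assume that each arc lies over a fiber of one cell. An arc is specified by its mode, its two end times, and one point of its graph. By Step~1, all concatenations of that many arcs form a definable family of curves.

Require that the curve extends continuously to $[0,T]$, starts at $x_0$, stays in $\B_r$, and violates \eqref{SP} only on a set of times with empty interior. These are first-order conditions, and trajectories in $\B_r$ satisfy them. Conversely, a curve satisfying them is absolutely continuous because $\|\dot x\|\le\omega\in L^1$. Its exceptional set of times is finite by o-minimality, so it is a trajectory. \h

\begin{corollary}[\bf structure of parameterized control problems]
In the setting of Theorem~{\rm\ref{def}}, fix $x_0$ and a definable real-valued function $\varphi$. Let ${\cal V}(p):=\varphi(p,x(T;p,x_0))$ on the set of those $p$ that generate a trajectory in $\B_r$. This set is a finite union of analytic cells on which ${\cal V}$ is analytic, and ${\cal V}$ takes finitely many values at its local minimizers.
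\end{corollary}
{\bf Proof.} The first assertion is analytic cell decomposition. The set of locally minimal values is definable, so if it is infinite, it contains an interval. Definable choice then gives, on a subinterval, a continuous curve $p(s)$ of local minimizers with ${\cal V}(p(s))=s$. This contradicts local minimality. \h

If ${\cal V}$, extended by $+\infty$, is lower semicontinuous, it also satisfies the Kurdyka--\L ojasiewicz inequality by \cite{bdls}.

\section{High-Order Approximation of Trajectories}\label{high}

We now drop (H2) and consider controls of finite smoothness. For an integer $\ell\ge1$ and $\beta\ge1$, let ${\cal C}(\ell,\beta)$ be the class of data $(a,b,u,x_0)$ with the following properties.
\begin{itemize}
\item The functions $a_i,b_i,u$ belong to $W^{\ell,\infty}$, their derivatives of orders $0,\ldots,\ell$ are bounded in norm by $\beta$, and $\|a_i(t)\|=1$.
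\item For each $t$ there is $\hat x(t)\in\B_\beta$ with $\la a_i(t),\hat x(t)\ra\le b_i(t)-1/\beta$ for all $i$.
\item $x_0\in C(0)\cap\B_\beta$.
\end{itemize}
We use the existence result \cite[Theorem~2.1]{ccmn}: if $g$ is Lipschitz, $a,b$ are Lipschitz with unit normals and satisfy the Slater condition with a uniform margin, and $u$ is bounded and measurable, then each $x_0\in C(0)$ generates a unique trajectory on $[0,T]$.

Divide $[0,T]$ into $k$ equal intervals. On each of them, interpolate the controls by polynomials of degree at most $\ell$ at $\ell+1$ equally spaced nodes that include the endpoints. Denote the resulting continuous controls by $(a^k,b^k,u^k)$.

\begin{theorem}[\bf approximation of order $\ell/2$ with linearly many arcs]\label{approx}
Let $g$ be real analytic, and Lipschitz on $\R^n\times U$ for each bounded $U$. There are $K$ and $k_0$, depending only on $g,T,m,\ell,\beta$, such that the following holds for all data in ${\cal C}(\ell,\beta)$ and all $k\ge k_0$. The controls $(a^k,b^k,u^k)$ generate from $x_0$ a trajectory $x^k$ consisting of at most $Kk$ analytic sliding arcs with constant active sets, and
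$$
\max_{t\in[0,T]}\|x^k(t)-x(t)\|\le Kk^{-\ell/2}.
$$
\end{theorem}
{\bf Proof.} The interpolants are uniformly Lipschitz, agree with the controls at $t=0$, and differ from them by $O(k^{-\ell})$. For large $k$ they satisfy the Slater condition at $\hat x(t)$ with margin $1/(2\beta)$. Dividing $(a_i^k,b_i^k)$ by $\|a_i^k\|$ leaves the polyhedra unchanged, so $x^k$ exists.

The next two estimates apply to both processes; we write them for $x$. There is a fixed $c>0$ such that $\hat x(s)\in C(t)$ for $|t-s|\le c$. For such $t$,
$$
\tfrac12\tfrac d{dt}\|x-\hat x(s)\|^2\le\la g(x,u),x-\hat x(s)\ra.
$$
Gronwall's inequality on consecutive intervals of length $c$ confines all the trajectories to one ball $\B_r$. Next write $\zeta:=g(x,u)-\dot x=\sum_{i\in{\cal A}(t)}\eta_ia_i$ with $\eta_i\ge0$. For a.e.\ $t$,
$$
\frac1{2\beta}\sum_i\eta_i\le\la\zeta,x-\hat x\ra\le K\|\zeta\|,\qquad\|\zeta\|^2=\la\zeta,g(x,u)\ra-\sum_i\eta_i\big(\dot b_i-\la\dot a_i,x\ra\big)\le K\|\zeta\|.
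$$
Thus the multipliers $\eta_i$ of $x$ and $\eta_i^k$ of $x^k$ are uniformly bounded.

The error estimate follows from the usual monotonicity argument; compare \cite{hjm,mor}. We have
$$
\begin{aligned}
\tfrac12\tfrac d{dt}\|x-x^k\|^2&=\la g(x,u)-g(x^k,u^k),x-x^k\ra+\sum_i\eta_i\big(\la a_i,x^k\ra-b_i\big)+\sum_i\eta_i^k\big(\la a_i^k,x\ra-b_i^k\big)\\
&\le K\|x-x^k\|^2+Kk^{-\ell},
\end{aligned}
$$
and Gronwall's inequality gives the claimed order.

It remains to count the arcs. Consider all polynomial controls of degree at most $\ell$ on subintervals of $[0,T]$, with $\|u\|\le\beta+1$ there, extended by zero outside. They form one semialgebraic family, parameterized by the coefficients and the endpoints. Theorem~\ref{main} gives at most $\bar\nu$ arcs on each mesh interval, with $\bar\nu$ independent of $k$ and of the data. \h

The last step uses the uniformity in Theorem~\ref{main}. Finiteness for each trajectory separately would give no bound in terms of $k$. Note that Theorem~\ref{approx} counts control samples and analytic arcs; it does not estimate the arithmetic cost of computing an arc.

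\section{An Example on the Optimal Order}\label{exam}

We finish with a planar example in which two facets are almost parallel.

\begin{proposition}[\bf optimality of the order]\label{sharp}
Let $n=m=2$, $T=1$ and $g(x,u)=u$. Consider a deterministic method that approximates the trajectory from $x_0$ and from the values and derivatives of the controls at $k\ge1$ times, possibly chosen adaptively. Its worst-case uniform error on ${\cal C}(\ell,2)$ is at least $c_\ell k^{-\ell/2}$, where $c_\ell>0$ depends only on $\ell$.
\end{proposition}
{\bf Proof.} Let $\theta:=\epsilon k^{-\ell/2}$ with a small $\epsilon>0$ depending only on $\ell$, and let $c:=\sqrt{1-\theta^2}$. For a smooth function $\psi$ with $\psi(0)=0$, take
$$
x_0=0,\qquad u=(0,-1),\qquad a_1=(-\theta,-c),\qquad a_2=(\theta,-c),\qquad b_1=-\theta\psi,\qquad b_2=\theta\psi.
$$
Then $C(t)=\{x\mid cx_2\ge\theta|x_1-\psi(t)|\}$, and the dynamics read
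$$
\dot x_1=\theta(\eta_1-\eta_2),\qquad\dot x_2=-1+c(\eta_1+\eta_2).
$$
For $\psi=0$ the trajectory is $x=0$. Run the method on these data, and surround its sampling times and $t=0$ by intervals of length $1/(8(k+1))$. By mollification, choose $\psi$ with $0\le\psi\le\theta$ that vanishes near these times, equals $\theta$ outside these intervals, and satisfies $|\psi^{(j)}|\le K_\ell\theta k^j$ for $j\le\ell$. For small $\epsilon$, both sets of data belong to ${\cal C}(\ell,2)$ with $\hat x=(0,2)$, and $(k+1)\theta^2\le1/16$. The method returns the same output for both.

Suppose that the second trajectory satisfies $|x_1|<\theta/4$ on $[0,1]$. No constraint is active when $x_2>2\theta^2$, so $0\le x_2\le2\theta^2$. Where $\psi=\theta$, the second constraint is inactive and $\eta_2=0$. Integrate the equation for $x_2$, first over $[0,1]$ and then over the $k+1$ exceptional intervals. This gives
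$$
c\int_0^1(\eta_1+\eta_2)\,dt\ge1,\qquad c\int_0^1\eta_2\,dt\le\frac18+2(k+1)\theta^2\le\frac14.
$$
Hence $x_1(1)\ge\theta/2$, a contradiction. The two trajectories are therefore at least $\theta/4$ apart in the uniform norm, and the method errs by at least $\theta/8$ on one of them. \h

\end{document}
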